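\documentclass{amsart}

\usepackage{amsmath,amssymb,mathtools}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\begin{document}

\title[Determinability and completion in every rank]
{Redundant Rank One Determinability Implies Unique Tensor Completion in Every Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Zhang, Dumitriu and Nie introduced rank one determinability, a recursive condition on the flattenings of a partially observed tensor that makes its rank one completion unique.
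We prove that the same condition, when it holds with enough redundancy, makes completion unique in every rank.
Suppose a pattern of order $m\ge3$ remains determinable whenever fewer than $128(r+1)^2+C_m(r+1)$ slices are deleted.
Then the observed entries determine a generic tensor of CP rank $r$, together with its decomposition.
The bound does not depend on the dimensions, and nothing else is assumed about the pattern.
This is a tensor analogue of the theorems of Lov\'asz--Yemini and Vill\'anyi on highly connected graphs.
We also show that determinability cannot be weakened to uniqueness of the rank one completion: for that property no amount of redundancy suffices, even in rank two.
\end{abstract}

\keywords{tensor, completion, determinability, rigidity, connectivity, identifiability}

\subjclass[2020]{15A69, 15A83, 52C25, 14N07}

\maketitle

\section{Introduction}

A tensor $\mc{A}\in\C^{n_1\times\cdots\times n_m}$ has {\it CP rank} at most $r$ if it can be written as
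\begin{equation}\label{cp}
\mc{A}\,=\,\sum_{s=1}^r u_{1,s}\otimes\cdots\otimes u_{m,s},
\qquad u_{t,s}\in\C^{n_t}.
\end{equation}
See \cite{KB} for background and applications.
In tensor completion, one knows only the entries of $\mc{A}$ whose labels lie in a set
$\Omega\subseteq[n_1]\times\cdots\times[n_m]$, called the {\it pattern}.
No method can recover $\mc{A}$ unless these entries determine it.
We say that $\Omega$ is {\it uniquely completable in rank $r$} if the following holds for all factors $u_{t,s}$ outside a proper algebraic subset:
any $r$ tensors of rank at most one whose sum agrees with $\mc{A}$ on $\Omega$ are, up to order, the summands in \eqref{cp}.
In particular, $\mc{A}$ is then the only completion of rank at most $r$, and this is also true for almost all real factors.

The case $r=1$ is studied in \cite{CL,KKKR,SSZ,ZNPZ}.
For matrices, the rank one completion is unique exactly when the bipartite graph of $\Omega$ is connected.
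Zhang, Dumitriu and Nie \cite{ZDN} carry this condition to higher orders.
They flatten the tensor along one mode, require the resulting graph to be connected, discard that mode, and repeat.
They call the resulting property {\it rank one determinability}.
They prove that it implies uniqueness of the rank one completion, and that the converse fails.
One of their motivations is that rank one should help to explain completion in higher rank.

For matrices, connectivity is known to control higher ranks too.
Matrix completion is a problem of rigidity type \cite{KTT,SC}.
Lov\'asz and Yemini \cite{LY} proved that $6$-connected graphs are rigid in the plane, and Vill\'anyi \cite{Vil} proved that $d(d+1)$-connected graphs are globally rigid in dimension $d$.
Garamv\"olgyi, Jackson, Jord\'an and Vill\'anyi \cite{GJJV} then showed that connectivity $O(r^3)$ gives unique completion of generic rank $r$ matrices.

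Less is known when $m\ge3$ and $r\ge2$.
Ashraphijuo and Wang \cite{AW} approach the problem by counting independent polynomial constraints.
Cruickshank et al.\ \cite{CMNT} formulate it as rigidity of hypergraphs and give a sufficient condition of packing type for local uniqueness.
Hamaguchi and Tanigawa \cite{HT} treat uniformly random patterns.
To our knowledge, no theorem of Lov\'asz--Yemini type was known for tensors.
One difficulty is to find the property that should replace connectivity.

\subsection*{Contributions}
We show that determinability is such a property.
Call a pattern {\it $k$-determinable} if it remains determinable after any set of fewer than $k$ slices is deleted.
The order of the flattenings may depend on the deleted set.
For $m=2$, this is $k$-connectivity.
Our main result, Theorem~\ref{thm:main}, says that a $k$-determinable pattern of order $m\ge3$ is uniquely completable in rank $r$ whenever
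\begin{equation}\label{kbound}
k\,\ge\,128(r+1)^2+2m^3(8m)^m(r+1).
\end{equation}

The proof follows the recursion that defines determinability.
We linearize \eqref{cp} at a point where all factors of one mode are vectors of ones.
If a fiber $f$ is observed at two positions $j,j'$ of that mode, we obtain an equation
\begin{equation}\label{wedge}
\ip{p_f}{y_j-y_{j'}}\,=\,0
\end{equation}
for unknown vectors $y_j,y_{j'}\in\C^r$.
When $r=1$, it gives $y_j=y_{j'}$, which is the mechanism of \cite{ZDN}.
When $r\ge2$, it is one equation where $r$ are needed.
Moreover, the coefficient vectors $p_f$ are not in general independent, since there may be far more fibers than parameters.
We express the unknowns through a small random set of indices, and then use the remaining indices to produce more independent equations than there are unknowns.
Random orderings are used in a similar way in \cite{Vil}, and small determining sets in \cite{GJJV}.
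The main results are the following.

\begin{itemize}
\item Condition \eqref{kbound} implies unique completion in rank $r$.
It involves neither the dimensions nor any bound on the sizes or overlaps of the slices.

\item Local uniqueness in rank $r$ passes from order $m-1$ to order $m$ when the flattening has connectivity only {\it linear} in $r$ (Theorem~\ref{thm:linked}).
This order in $r$ is optimal.

\item For every $k$, there is a cubic pattern that keeps unique rank one completion after fewer than $k$ slices are deleted, but on which a generic rank two tensor has infinitely many completions (Theorem~\ref{thm:counter}).
So the gap found in \cite{ZDN} between determinability and uniqueness is essential in higher rank.
\end{itemize}

Section~\ref{sc:mx} treats matrices, and Section~\ref{sc:det} introduces $k$-determinable patterns.
The recursion is carried out in Section~\ref{sc:rec}.
Section~\ref{sc:uniq} passes from local to global uniqueness by a theorem of Massarenti and Mella \cite{MM}, as is done in \cite{HT} for random patterns.
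Section~\ref{sc:ex} contains the counterexamples.

\subsection*{Notation}
The index sets of the modes are regarded as disjoint sets $V_1,\ldots,V_m$, with union $V$.
An {\it entry} $e\in\Omega$ is a subset of $V$ with one index from each mode.
The {\it slice} of $v\in V$ is the set of entries of $\Omega$ containing $v$.
For $S\subseteq V$, the pattern $\Omega-S$ has index set $V\setminus S$ and consists of the entries disjoint from $S$.
We write $\ip{a}{b}=a^Tb$, use $\circ$ for the entrywise product, and let $\one$ be the vector of ones.
For $v\in V_t$, put $p_v=((u_{t,s})_v)_{s\in[r]}\in\C^r$.
For $f\subseteq V$, let $p_f$ be the entrywise product of the $p_v$ with $v\in f$, so that $\mc{A}_e=\ip{p_e}{\one}$.
Parameters are {\it generic} if they are algebraically independent over $\Q$.

\section{Rigid patterns for matrices}\label{sc:mx}

Two elementary facts will be used here and in Section~\ref{sc:rec}.
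First, if $X$ is a binomial random variable with mean at least $\mu$, then $\mathbb{E}\,2^{-X}\le e^{-\mu/2}$, and so
\begin{equation}\label{tail}
\Pr(X<j)\,\le\,2^je^{-\mu/2}.
\end{equation}
The second fact says that a new generic vector gives a new equation.

\begin{lemma}\label{lem:fresh}
Let $\Gamma$ be a subspace and $h:\Gamma\to\C^r$ a nonzero linear map, both defined over a subfield $K$ of $\C$.
If the coordinates of $p\in\C^r$ are algebraically independent over $K$, then $\ip{p}{h(\cdot)}$ is not identically zero on $\Gamma$.
\end{lemma}

\begin{proof}
The space $\Gamma$ has a basis with coordinates in $K$.
Some basis vector $x$ has $0\ne h(x)\in K^r$, and then $\ip{p}{h(x)}\ne0$.
\end{proof}

Let $m=2$, view $\Omega$ as a bipartite graph, and take generic vectors $p_v\in\C^r$.
A {\it motion} is a family $x=(x_v)_{v\in V}$ of vectors in $\C^r$ such that
\[
\ip{x_v}{p_w}+\ip{p_v}{x_w}\,=\,0\quad\text{for all}\quad \{v,w\}\in\Omega.
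\]
For $G\in\C^{r\times r}$, write $G\cdot v=Gp_v$ if $v\in V_1$, and $G\cdot v=-G^Tp_v$ if $v\in V_2$.
Then $x_v=G\cdot v$ is always a motion. We call such motions {\it linear}.

\begin{defi}
A matrix pattern is $r$-rigid if all its motions are linear.
\end{defi}

The following is proved in \cite{GJJV} with a bound of order $r^3$.
We give a proof because \eqref{kbound} needs a quadratic bound.

\begin{theorem}\label{thm:matrix}
Every $128r^2$-connected bipartite graph is $r$-rigid.
\end{theorem}

\begin{proof}
Put $k=128r^2$.
Call a set $B\subseteq V$ {\it linear} if each motion agrees on $B$ with some linear motion.
If $N$ consists of $r$ vertices on one side, there is a unique matrix $G_N(x)$ with $x_u=G_N(x)\cdot u$ for all $u\in N$.
It is linear in $(x_u)_{u\in N}$, with coefficients rational in $(p_u)_{u\in N}$.
For a motion $x$ and an edge $\{v,w\}$,
\begin{equation}\label{edge}
x_v=G\cdot v\quad\implies\quad \ip{p_v}{x_w-G\cdot w}=0.
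\end{equation}
In particular, if $N$ consists of $r$ neighbors of $w$, then $x_w=G_N(x)\cdot w$.

Suppose that $V$ is not linear.
A {\it body} is a maximal linear set with at least $k$ vertices.
A vertex is {\it inner} if it lies in exactly one body and that body contains all its neighbors.
Let $Y$ be the set of vertices that are not inner.
It is nonempty, because the graph is connected and $V$ is not a body.
Every body $B$ satisfies $|B\cap Y|\ge k$.
Indeed, either $B\subseteq Y$, or $B\cap Y$ separates the inner vertices of $B$ from $V\setminus B$.
Let $N_B$ be the larger of the two sides of $B\cap Y$.

We attach a set $N_v\subseteq Y$ to each $v\in Y$.
If $v$ lies in a body, choose one such body $B$ and let $N_v=N_B$.
If $v$ lies in no body, its neighbors all belong to $Y$, and there are at least $k$ of them.
They do not form a linear set, since otherwise we could add $v$ to this set and $v$ would lie in a body.
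Nonlinearity is witnessed by $r+1$ neighbors, so we can take for $N_v$ a nonlinear set of exactly $k$ neighbors.
In both cases $|N_v|\ge k/2$, and every motion satisfies
\begin{equation}\label{recover}
x_v=G_N(x)\cdot v\quad\text{for all}\quad N\subseteq N_v,\ |N|=r.
\end{equation}

Form $S\subseteq Y$ by taking each vertex independently with probability $1/(4r)$.
Independently, order $Y$ uniformly at random.
A set $N_B$ or $N_v$ is {\it hit} if it contains at least $r$ vertices of $S$.
By \eqref{tail}, each of them fails to be hit with probability at most $2^re^{-8r}$.
For $v\in Y\setminus S$, we look for an equation
\begin{equation}\label{hv}
\ip{p_v}{h_v(x_S)}\,=\,0,\qquad x_S=(x_u)_{u\in S},
\end{equation}
that holds for all motions, where $h_v$ is linear and is nonzero on some motion.
There are three cases.

\begin{itemize}
\item[(a)] The vertex $v$ lies in two bodies $B,B'$.
If $N_B$ and $N_{B'}$ are hit, choose $r$-subsets $N\subseteq N_B\cap S$ and $N'\subseteq N_{B'}\cap S$.
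Then $(G_N(x)-G_{N'}(x))\cdot v=0$ for all motions.
The matrix $G_N(x)-G_{N'}(x)$ is nonzero for some motion, since $B\cup B'$ is not linear.
Let $h_v$ be a suitable row or column of it.

\item[(b)] The vertex $v$ lies in exactly one body $B$ and has a neighbor $w\notin B$.
Then $w\in Y$.
If $N_v$ and $N_w$ are hit, choose $r$-subsets $N\subseteq N_v\cap S$ and $N'\subseteq N_w\cap S$, and let
$h_v(x_S)=(G_{N'}(x)-G_N(x))\cdot w$.
On motions this equals $x_w-G_N(x)\cdot w$, which is not always zero because $B$ is maximal.
Equation \eqref{hv} follows from \eqref{edge} and \eqref{recover}.

\item[(c)] The vertex $v$ lies in no body.
Suppose $N_v$ and all $N_w$ with $w\in N_v$ are hit.
Choose an $r$-subset $N\subseteq N_v\cap S$.
Since $N_v$ is not linear, some $w\in N_v$ has $x_w\ne G_N(x)\cdot w$ for some motion.
Define $h_v$ from this $w$ as in (b).
\end{itemize}

All these choices are made from $S$ alone.
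Call $v$ {\it useful} if $v\notin S$, the sets required in its case are hit, and, in cases (b) and (c), $w$ precedes $v$.
At most $k+1$ sets are required, and $(k+1)2^re^{-8r}<1/8$.
So each $v\in Y$ is useful with probability at least $\frac12(1-\frac14-\frac18)=\frac5{16}$.
The expectation of $r|S|$ is $|Y|/4$.
Hence some outcome has more than $r|S|$ useful vertices.

For this outcome, impose the equations \eqref{hv} of the useful vertices, in order, on the $r|S|$-dimensional space of all $x_S$.
When $v$ is reached, neither $h_v$ nor any earlier equation involves $p_v$.
The current solution space contains the restrictions of all motions, so $h_v$ is nonzero on it.
By Lemma~\ref{lem:fresh}, the dimension drops.
It thus drops more than $r|S|$ times, a contradiction.
\end{proof}

\section{Redundantly determinable tensors}\label{sc:det}

Let $\Omega$ have order $m\ge2$ and let $t\in[m]$.
A {\it fiber} of mode $t$ is a set $e\setminus V_t$ with $e\in\Omega$.
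These fibers form a pattern $\pi_t\Omega$ of order $m-1$ on $V\setminus V_t$.
The {\it flattening graph} $G_t(\Omega)$ is the bipartite graph on $\pi_t\Omega$ and $V_t$ in which $f$ is adjacent to $j$ when $f\cup\{j\}\in\Omega$.

\begin{defi}\label{def:det}
A pattern with nonempty index sets $V_1,\ldots,V_m$ is determinable if:
\begin{itemize}
\item[(i)] for $m=1$, every index is observed;
\item[(ii)] for $m\ge2$, there is $t\in[m]$ such that $G_t(\Omega)$ is connected and $\pi_t\Omega$ is determinable.
\end{itemize}
It is $k$-determinable if $\Omega-S$ is determinable for every $S\subseteq V$ with $|S|<k$.
\end{defi}

Let $\mc{A}$ be a rank one tensor without zero entries.
By \cite[Theorem~2.5]{ZDN}, the pattern $\Omega$ is determinable if and only if every slice is nonempty and $(\mc{A},\Omega)$ is rank one determinable in the sense of \cite[Definition~3.1]{ZDN}.
Note that a $k$-determinable pattern has $|V_t|\ge k$ for all $t$.
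The next example shows that $O(kn)$ entries are enough for this property.

\begin{example}
Let $n>4k$ be odd, let $V_1,V_2,V_3$ be copies of $\Z/n\Z$, and let
\[
\Omega=\{(i,i+a,i+2a),\ (i,i+a,i+3a)\,:\, i\in\Z/n\Z,\ 1\le a\le4k\}.
\]
Delete a set $S$ of fewer than $k$ indices.
Consecutive survivors in $V_3$ have the form $u$ and $u'=u+\delta$, with $1\le\delta\le k$.
For $k<a\le4k$ and $a'=a-\delta$, both are joined to $u+a$, through the fibers $(u-2a,u-a)$ and $(u'-2a',u'-a')$.
Each deleted index rules out at most two values of $a$, so $G_3(\Omega-S)$ is connected.
Likewise, consecutive survivors $i,i'\in V_1$ lie in surviving entries $(i,j,2j-i)$ and $(i',j,2j-i')$ for some $j$.
Each survivor $j\in V_2$ lies in a surviving entry $(j-a,j,j+a)$.
So $\pi_3(\Omega-S)$ is connected, and $\Omega$ is $k$-determinable.
\end{example}

\begin{lemma}\label{lem:det}
Let $\Omega$ be a determinable pattern of order $m\ge2$.
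\begin{itemize}
\item[(i)] Every slice is nonempty, and any two entries are joined by a chain of entries in which consecutive ones intersect.
\item[(ii)] If $y$ maps $V$ to an abelian group and $\sum_{v\in e}y_v$ is the same for all $e\in\Omega$, then $y$ is constant on each $V_t$.
\item[(iii)] Every projection $\pi_s\Omega$ is determinable.
\item[(iv)] Suppose $\Omega$ is $k$-determinable.
Then so is every $\pi_s\Omega$, and $\Omega-S$ is $(k-|S|)$-determinable for $|S|<k$.
Every index is adjacent to at least $k/(m-1)$ pairwise disjoint fibers.
\end{itemize}
\end{lemma}

\begin{proof}
Take $t$ as in Definition~\ref{def:det}, and use induction on $m$.

\noindent(i) The entries are the edges of the connected graph $G_t(\Omega)$, and $\pi_t\Omega$ covers $V\setminus V_t$.

\noindent(ii) This is the argument of \cite[Theorem~3.5]{ZDN}.
Indices adjacent to a common fiber have the same value, so $y$ is constant on $V_t$.
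The hypothesis then holds for $\pi_t\Omega$.

\noindent(iii) For $m=2$, use (i). Let $m\ge3$ and $s\ne t$.
The graph $G_t(\pi_s\Omega)$ is a quotient of $G_t(\Omega)$, so it is connected.
By induction, $\pi_t\pi_s\Omega=\pi_s\pi_t\Omega$ is determinable.

\noindent(iv) The first claim follows from (iii), since $(\pi_s\Omega)-S=\pi_s(\Omega-S)$.
The second is immediate.
For the third, take a maximal family of $j$ pairwise disjoint fibers adjacent to $v$.
Deleting their indices empties the slice of $v$, so $(m-1)j\ge k$.
\end{proof}

Now let $m\ge3$, and let the vectors $p_v\in\C^r$ have nonzero coordinates.
A {\it flex} of $\Omega$ at $p$ is a family $y=(y_v)_{v\in V}$ of vectors in $\C^r$ such that
\begin{equation}\label{flex}
\Big\langle p_e,\ \sum_{v\in e}y_v\Big\rangle\,=\,0\quad\text{for all}\quad e\in\Omega.
\end{equation}
The left side is the derivative of $\mc{A}_e$ when each $p_v$ moves with velocity $p_v\circ y_v$.
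A flex is {\it trivial} if it is constant on each $V_t$ and the $m$ constants add up to zero.

\begin{defi}
A pattern of order $m\ge3$ is $r$-rigid if all its flexes at a generic $p$ are trivial.
\end{defi}

The trivial flexes do not depend on $p$, and the rank of the system \eqref{flex} is largest at generic $p$.
So it suffices to find one $p$ at which all flexes are trivial.

\begin{lemma}\label{lem:add}
\begin{itemize}
\item[(i)] For generic $p_v\in\C^r$ and $r$ distinct fibers $f$ of one mode, the vectors $p_f$ form a basis of $\C^r$.
\item[(ii)] If $m\ge3$, the pattern $\Omega-\{v\}$ is $r$-rigid, and the slice of $v$ has at least $r$ entries, then $\Omega$ is $r$-rigid.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The $r!$ terms of the determinant are distinct monomials.

\noindent(ii) After subtracting a trivial flex, a flex vanishes outside $v$.
Then $\ip{p_f}{y_v}=0$ for $r$ distinct fibers, so $y_v=0$ by (i).
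\end{proof}

\section{A recursion for rigidity}\label{sc:rec}

In this section $m\ge3$ and
\[
q\,=\,(8m)^m r.
\]
Fix a mode $t$.
Take $p_j=\one$ for $j\in V_t$, and take generic $p_v\in\C^r$ for $v\notin V_t$.
Declare $j,j'\in V_t$ equivalent if $y_j=y_{j'}$ for every flex $y$ at this $p$.
The equivalence classes are called the {\it classes} of mode $t$.
They do not depend on the choice of generic parameters.
A fiber is {\it adjacent} to a subset of $V_t$ if it is adjacent to one of its elements.

For $r=1$, no fiber is adjacent to two classes, by \eqref{wedge}.
The following theorem is the substitute for this fact in rank $r$.

\begin{theorem}\label{thm:weak}
Let $\mc{C}$ be a family of at least two classes of mode $t$.
Call a fiber crossing if it is adjacent to at least two classes of $\mc{C}$.
Call $C\in\mc{C}$ weak if there do not exist $q$ pairwise disjoint crossing fibers adjacent to $C$.
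Then at least two classes of $\mc{C}$ are weak.
\end{theorem}

\begin{proof}
Suppose no class of $\mc{C}$ is weak, except possibly one class $C_0$.
For each crossing fiber $f$, fix two distinct classes $C_f,C_f'\in\mc{C}$ adjacent to it.
For $v\notin V_t$, let $d_v$ be the number of crossing fibers containing $v$.
Put $c_v=\min\{r,d_v\}$, and fix a set $\Phi_v$ of $c_v$ such fibers.
Let $c=\sum_v c_v$.
Since some class is not weak, $c\ge q$.

\smallskip
\noindent{\it The random choice.}
Give the indices $v\notin V_t$ independent times, uniform in $[0,1]$.
Let $S$ be the set of indices with time at most $1/(8m)$.
A class $C\in\mc{C}$ is {\it anchored} if $C=C_0$, or if it is adjacent to at least $2r$ crossing fibers contained in $S$.
Among $q$ disjoint fibers, the number contained in $S$ is binomial with mean $8mr$.
By \eqref{tail}, a class fails to be anchored with probability at most $4^re^{-4mr}\le1/(8m)$.

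For $v\notin S$, let $F_v$ be the set of $f\in\Phi_v$ such that $v$ has the latest time in $f$ and both $C_f$ and $C_f'$ are anchored.
For $v\in S$, let $F_v=\emptyset$.
Each $f\in\Phi_v$ belongs to $F_v$ with probability at least
$\frac1{m-1}-\frac3{8m}\ge\frac5{8m}$.
Therefore
\[
\mathbb{E}\Big[\sum_v|F_v|-2\sum_{v\in S}c_v\Big]\,\ge\,\frac{3c}{8m}\,>\,2r.
\]
Fix an outcome with distinct times for which
\begin{equation}\label{many}
\sum_v|F_v|\,>\,2r+2\sum_{v\in S}c_v.
\end{equation}

\smallskip
\noindent{\it An auxiliary system.}
We keep the classes and the sets $S$, $F_v$ fixed, but let the number of summands vary.
A {\it point} is a vector $b=(b_v)_{v\notin V_t}$ with nonzero coordinates.
For a finite set $B$ of points with generic coordinates, write $p_v=(b_v)_{b\in B}\in\C^B$.
Let $\Gamma(B)$ be the space of families $\gamma=(\gamma_C)$ of vectors in $\C^B$, indexed by the anchored classes, for which there are vectors $y_v\in\C^B$, $v\in S$, with
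\begin{equation}\label{seed}
\ip{p_f}{\gamma_C}+\sum_{v\in f}\ip{p_f}{y_v}\,=\,0
\end{equation}
whenever $f\subseteq S$ is a crossing fiber adjacent to the anchored class $C$.

Let $|B|=2r$, and let $\eta$ be the vector of the sums $\sum_{v\in f}\ip{p_f}{y_v}$, indexed by the crossing fibers $f\subseteq S$.
The contribution of $y_v$ to $\eta$ lies in a space of dimension at most $\min\{2r,d_v\}\le2c_v$.
By Lemma~\ref{lem:add}(i), applied with $2r$ in place of $r$, the vector $\eta$ determines $\gamma_C$ for each anchored $C\ne C_0$.
Hence
\begin{equation}\label{few}
\dim\Gamma(B)\,\le\,2r+2\sum_{v\in S}c_v\quad\text{when}\quad|B|=2r.
\end{equation}

\smallskip
\noindent{\it Counting equations.}
Go through the indices $v\notin S$ in order of time, and impose on $\Gamma(B)$ the equations
\begin{equation}\label{cross}
\ip{p_f}{\gamma_{C_f}-\gamma_{C_f'}}\,=\,0,\qquad f\in F_v.
\end{equation}
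Fix $v$ with $F_v\ne\emptyset$.
Let $\Gamma_v(B)$ be the solution space just before $v$ is reached.
Let $U(B)\subseteq\C^{F_v}$ be its image under the left sides of \eqref{cross}.
At $v$ the dimension drops by $\dim U(B)$.
We check the hypotheses of Lemma~\ref{lem:stat} for $U$.

The dimension of $U(B)$ depends only on $|B|$, by genericity.
Extending vectors by zero shows that $U(B)$ grows with $B$.
If every point of $B$ is multiplied entrywise by a point $g$ with rational coordinates, then each equation attached to a fiber $f$ is multiplied by $\prod_{w\in f}g_w$.
So $\Gamma_v(B)$ is unchanged, and the coordinates of $U(B)$ are scaled by these factors.

Finally, let $|B|=r$ and $f\in F_v$.
A flex $y$ gives a solution of all the equations \eqref{seed} and \eqref{cross}, with $\gamma_C=y_j$ for $j\in C$.
Since $C_f\ne C_f'$, some element of $\Gamma_v(B)$ has $\gamma_{C_f}\ne\gamma_{C_f'}$.
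The equations defining $\Gamma_v(B)$ involve only indices earlier than $v$.
Apply Lemma~\ref{lem:fresh} to $p_v$ and $h(\gamma)=p_{f\setminus\{v\}}\circ(\gamma_{C_f}-\gamma_{C_f'})$.
It shows that the coordinate $f$ does not vanish on $U(B)$.

Since $|F_v|\le r$, Lemma~\ref{lem:stat} gives $U(B)=\C^{F_v}$ when $|B|=2r$.
Thus $\dim\Gamma(B)\ge\sum_v|F_v|$, which contradicts \eqref{many} and \eqref{few}.
\end{proof}

When one class contains most of a mode, the order can be lowered.
For order three we keep one slice generic, in order to remove the linear motions of the matrix.

\begin{prop}\label{prop:lift}
The pattern $\Omega$ is $r$-rigid in each of the following cases.
\begin{itemize}
\item[(i)] We have $m\ge4$, and for some $Z\subseteq V_t$ the set $V_t\setminus Z$ is a class of mode $t$.
The pattern $\pi_t(\Omega-Z)$ is $r$-rigid, and each index in $Z$ lies in at least $r$ entries.\item[(ii)] We have $m=3$, and some $v\in V_3$ is adjacent to $r^2$ pairwise disjoint fibers.
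For some $Z\subseteq V_3\setminus\{v\}$, the set $V_3\setminus(Z\cup\{v\})$ is a class of $\Omega-\{v\}$.
The matrix pattern $\pi_3(\Omega-(Z\cup\{v\}))$ is $r$-rigid, and each index in $Z$ lies in at least $r$ entries.
\end{itemize}
\end{prop}

\begin{proof}
(i) Take $p_j=\one$ on $V_t$ and the other parameters generic.
Let $y$ be a flex.
After subtracting a trivial flex, $y$ vanishes on $V_t\setminus Z$.
Its restriction to $V\setminus V_t$ is then a flex of $\pi_t(\Omega-Z)$, so it is trivial and can be subtracted too.
For $j\in Z$, Lemma~\ref{lem:add}(i) now gives $y_j=0$.

\noindent(ii) Take $p_j=\one$ on $V_3\setminus\{v\}$ and the other parameters generic.
As before, we may assume that a flex $y$ vanishes on $V_3\setminus(Z\cup\{v\})$.
The vectors $p_w\circ y_w$, $w\in V_1\cup V_2$, then form a motion of the matrix pattern.
So $p_w\circ y_w=G\cdot w$ for some $G$.
Put $D=\diag(p_v)$ and $D'=\diag(p_v\circ y_v)$.
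For an entry $\{i,j,v\}$ with $i\in V_1$ and $j\in V_2$, equation \eqref{flex} reads
\[
p_i^T\,(G^TD-DG^T+D')\,p_j\,=\,0.
\]
The matrices $p_ip_j^T$ of $r^2$ disjoint fibers span $\C^{r\times r}$, so $G^TD-DG^T+D'=0$.
The diagonal of this identity gives $y_v=0$.
Since $D$ has distinct diagonal entries, the rest shows that $G$ is diagonal.
Hence $y$ agrees with a trivial flex outside $Z$, and we finish as in (i).
\end{proof}

Say that $\Omega$ is {\it $q$-linked} in mode $t$ if, for every partition of $V_t$ into two nonempty sets, there are $q$ pairwise disjoint fibers adjacent to both sets.
For $q=1$, this says that $G_t(\Omega)$ is connected.
So the next theorem is a rank $r$ form of the recursion in Definition~\ref{def:det}.

\begin{theorem}\label{thm:linked}
Let $q=(8m)^mr$.
\begin{itemize}
\item[(i)] Let $m\ge4$. If $\Omega$ is $q$-linked in mode $t$ and $\pi_t\Omega$ is $r$-rigid, then $\Omega$ is $r$-rigid.
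\item[(ii)] Let $m=3$, and let $v\in V_3$ be adjacent to $r^2$ pairwise disjoint fibers.
If $\Omega-\{v\}$ is $q$-linked in mode $3$ and $\pi_3(\Omega-\{v\})$ is $r$-rigid, then $\Omega$ is $r$-rigid.
\end{itemize}
\end{theorem}

\begin{proof}
If a $q$-linked mode had two or more classes, none would be weak in the family of all classes.
By Theorem~\ref{thm:weak}, there is only one class.
Apply Proposition~\ref{prop:lift} with $Z=\emptyset$.
\end{proof}

In a $k$-determinable pattern, the connected flattening may change with the deleted set.
We do not know that any one mode is $q$-linked, but the following is enough.

\begin{prop}\label{prop:mode}
Let $N=m^2q$.
If $\Omega$ is $2mN$-determinable, then some mode $t$ has a class that contains all but fewer than $N$ indices of $V_t$.
\end{prop}

\begin{proof}
Suppose not.
In each mode $t$, fix a largest class.
By repeated use of Theorem~\ref{thm:weak}, we can order the classes so that this class is last, and each other class is weak in the family formed by it and the later classes.
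List the indices of $V_t$ class by class.
The first $N$ of them lie outside the last class.
Choose $a_t$ uniformly among these $N$ indices, independently for the different modes.

Let $C_t$ be the class of $a_t$, let $Z_t$ be the union of the earlier classes, and let $L_t$ be the union of the later ones.
Then $|Z_t|<N$.
Since $|C_t|\le|L_t|$ and $|V_t|\ge2mN$, we also have $|L_t|\ge(|V_t|-N)/2\ge N$.
Take a maximal family of pairwise disjoint fibers adjacent to both $C_t$ and $L_t$, and let $S_t$ be its union.
The set $S_t$ depends only on $a_t$.
Since $C_t$ is weak, $S_t$ has fewer than $q$ indices in each mode $s\ne t$, and none in mode $t$.

The probability that $a_s\in S_t$ for some $s\ne t$ is at most $m(m-1)q/N<1$.
Fix a choice for which this does not happen, and let $S=\bigcup_t(Z_t\cup S_t)$.
Then $|S|<m(N+mq)\le2mN$.
For each $t$, we have $a_t\in C_t\setminus S$.
Also $L_t\setminus S\ne\emptyset$, because $S$ contains fewer than $mq$ indices of $L_t$.
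These two sets partition $V_t\setminus S$.
By the maximality of the family defining $S_t$, no fiber of $\Omega-S$ is adjacent to both.
So every graph $G_t(\Omega-S)$ is disconnected, and $\Omega-S$ is not determinable.
This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:rigid}
Let $m\ge3$ and $k_m=128r^2+2m^3(8m)^mr$.
Every $k_m$-determinable pattern of order $m$ is $r$-rigid.
\end{theorem}

\begin{proof}
With $N=m^2q$, we have $k_m=128r^2+2mN$.
We use induction on $m$, and apply Lemma~\ref{lem:det}(iv) throughout.

Let $m=3$.
Choose $v_t\in V_t$ for each $t$, and put $\Omega'=\Omega-\{v_1,v_2,v_3\}$.
This pattern is $(k_3-3)$-determinable, so Proposition~\ref{prop:mode} applies to it.
After renaming the modes, there is a set $Z\subseteq V_3\setminus\{v_3\}$ with $|Z|<N$ such that $V_3\setminus(Z\cup\{v_3\})$ is a class of $\Omega'$.
The matrix pattern $\pi_3(\Omega'-Z)$ is $(k_3-3-N)$-determinable.
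It is therefore $128r^2$-connected, and $r$-rigid by Theorem~\ref{thm:matrix}.
In $\Omega-\{v_1,v_2\}$, each index is adjacent to at least $(k_3-2)/2\ge r^2$ pairwise disjoint fibers.
By Proposition~\ref{prop:lift}(ii), the pattern $\Omega-\{v_1,v_2\}$ is $r$-rigid.
Lemma~\ref{lem:add}(ii) restores $v_1$ and then $v_2$.

Let $m\ge4$.
Proposition~\ref{prop:mode} gives a class $V_t\setminus Z$ with $|Z|<N$.
The pattern $\pi_t(\Omega-Z)$ is $(k_m-N)$-determinable, and $k_m-N\ge k_{m-1}$.
So it is $r$-rigid by induction.
Every slice of $\Omega$ has at least $k_m/(m-1)\ge r$ entries, and Proposition~\ref{prop:lift}(i) completes the proof.
\end{proof}

\section{Unique completion}\label{sc:uniq}

Rigidity gives finitely many decompositions.
To obtain uniqueness, we use two results on an irreducible variety $\mc{X}\subseteq\PP^M$ of dimension $n$ that lies in no hyperplane.
Its $r$th secant variety is the closure of the union of the spans of $r$ points of $\mc{X}$.

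\begin{theorem}\label{thm:cited}
\begin{itemize}
\item[(i)] {\rm\cite[Theorem~1.5]{MM}}
Suppose $(r+1)n+r\le M$, the $(r+1)$st secant variety has dimension $(r+1)n+r$, and the Gauss map $x\mapsto T_x\mc{X}$ is generically finite.
Then a general point of the $r$th secant variety lies on a unique $(r-1)$-plane spanned by $r$ points of $\mc{X}$.
\item[(ii)] {\rm(Trisecant lemma, see \cite{CC})}
If $r\le M-n$, the span of $r$ general points of $\mc{X}$ meets $\mc{X}$ only in these points.
\end{itemize}
\end{theorem}

\begin{prop}\label{prop:unique}
A pattern of order $m\ge3$ that is $2$-determinable and $(r+1)$-rigid is uniquely completable in rank $r$.
\end{prop}

\begin{proof}
Let $T\subseteq\C^\Omega$ be the set of restrictions to $\Omega$ of rank one tensors without zero entries.
Let $\mc{X}\subseteq\PP(\C^\Omega)$ be the closure of its image.
This variety is irreducible.
It lies in no hyperplane, because distinct entries are given by distinct monomials.
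Let $L\subseteq\C^\Omega$ be the span of the indicator vectors $\one_v$ of the slices.
The tangent space of $T$ at a point $a$ is $a\circ L$.
By Lemma~\ref{lem:det}(ii), $\dim L=d\coloneqq|V|-m+1$, so $\dim\mc{X}=d-1$.

By rigidity, the system \eqref{flex} with $r+1$ summands has rank $(r+1)d$.
This is the generic rank of the Jacobian of the map that sends the factors to the observed entries.
Hence $(r+1)d\le|\Omega|$, and the $(r+1)$st secant variety has dimension $(r+1)d-1$.

Next we examine the Gauss map.
Suppose $a\circ L=a'\circ L$ with $a,a'\in T$, and write $a'=g\circ a$.
Then $g\circ L\subseteq L$.
For each $v$, the vector $g\circ\one_v$ belongs to $L$ and vanishes on the determinable pattern $\Omega-\{v\}$.
By Lemma~\ref{lem:det}(ii), it is a multiple of $\one_v$.
So $g$ is constant on each slice, and hence constant by Lemma~\ref{lem:det}(i).
The Gauss map is therefore injective on a dense open set, and Theorem~\ref{thm:cited}(i) applies.

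Take general $a_1,\ldots,a_r\in T$.
Suppose $\sum_sa_s=\sum_sa_s'$, where each $a_s'$ is the restriction of a tensor of rank at most one.
The $r$th secant variety has dimension $rd-1$, so this sum does not lie in the $(r-1)$st one.
Thus the $a_s'$ are linearly independent, and they span the same plane as the $a_s$.
Since $r\le|\Omega|-d$, Theorem~\ref{thm:cited}(ii) shows that, after reordering, each $a_s'$ is a multiple of $a_s$.
Comparing the two sums gives $a_s'=a_s$.

Finally, $a_s$ has no zero coordinate and every slice is nonempty.
So a rank one tensor that restricts to $a_s$ has no zero in any factor.
Lemma~\ref{lem:det}(ii), applied in the multiplicative group of $\C$ to the ratios of the factors, shows that there is only one such tensor.
\end{proof}

Theorem~\ref{thm:rigid} in rank $r+1$ and Proposition~\ref{prop:unique} give the main result.

\begin{theorem}\label{thm:main}
Let $m\ge3$, $r\ge1$ and
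\[
k\,\ge\,128(r+1)^2+2m^3(8m)^m(r+1).
\]
Then every $k$-determinable pattern of order $m$ is uniquely completable in rank $r$.
\end{theorem}

\section{Limits of the hypothesis}\label{sc:ex}

We first show that determinability cannot be replaced by its consequence, uniqueness in rank one.

\begin{theorem}\label{thm:counter}
For every $k$, there is a pattern $\Omega$ of order three with the following properties.
\begin{itemize}
\item[(i)] For every $S\subseteq V$ with $|S|<k$, every complex rank one tensor without zero entries is the unique rank one completion of its restriction to $\Omega-S$.
\item[(ii)] A generic rank two tensor agrees on $\Omega$ with infinitely many complex tensors of rank two.
\end{itemize}
\end{theorem}

\begin{proof}
Choose $h\ge1$ with $2^h\ge k$, and let $n=2h+1$.
Consider variables $x_\alpha$, $\alpha\in[n]^h$, subject to the equations saying that the sum along each line parallel to an axis is zero.
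Over any abelian group, a nonzero solution has at least $2^h$ nonzero coordinates.
This follows by induction on $h$, since at least two of its sections $\alpha_h=\mathrm{const}$ are nonzero.
Over $\C$, the solution space has dimension $(n-1)^h>n^h/2$.

Introduce a variable $o$ standing for zero, and variables for partial sums, so that each equation becomes a chain of equations of the form $u+v=w$.
For every variable $u$, add the equations $u+o=u$ and $o+u=u$.
Create three indices $u^1,u^2,u^3$ for each variable, one in each mode.
Let $\Omega_0$ consist of the triples $\{u^1,v^2,w^3\}$, one for each equation $u+v=w$.
Consider maps $y$ from the indices to an abelian group whose sum over each entry of $\Omega_0$ is zero.
By adding constants on the modes, we normalize $y(o^1)=y(o^2)=0$.
The normalized maps correspond exactly to the solutions of the system, through $y(u^1)=y(u^2)=-y(u^3)=u$.

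Replace each index by $k+n^h$ copies, and each entry of $\Omega_0$ by the full block of its copies.
For each $\alpha$, add a single copy $e_\alpha$ of the triple $\{x_\alpha^1,o^2,o^3\}$, choosing the $e_\alpha$ pairwise disjoint.
Let $\Omega$ be the resulting pattern.

(i) After deleting $S$, every block is still nonempty and full.
So every slice is nonempty, and the ratios of the factors of two rank one completions define a map $y$ to the multiplicative group of $\C$.
This map is constant on the surviving copies of each index, and so gives a solution of the system.
Each surviving entry $e_\alpha$ forces $x_\alpha$ to be the identity element.
Fewer than $k\le2^h$ of these entries are lost, so the solution is trivial and the completions coincide.

(ii) Let $y,y'$ correspond to two solutions $x,x'$ over the additive group $\C$.
Multiply the factors of the first summand entrywise by $e^{y}$, and those of the second by $e^{y'}$.
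This does not change the entries in the blocks.
The $n^h$ entries $e_\alpha$ are holomorphic functions of $(x,x')$, which ranges over a space of dimension $2(n-1)^h>n^h$.
So their common level set through the origin has positive dimension.
Distinct points of it near the origin give distinct pairs of summands.
A rank two cubic tensor whose two factors are independent in each mode has a unique decomposition \cite{Kru}, so these points give distinct tensors.
\end{proof}

It is also necessary to delete slices rather than single entries.

\begin{example}
For $n\ge2$, let $\Omega$ be the union of the full block $[n]^3$ and the block
\[
\{n,\ldots,2n-1\}\times\{n+1,\ldots,2n\}\times\{1\}.
\]
Remove fewer than $n$ entries.
Some fiber of mode $3$ in the first block is intact, so the flattening graph $G_3$ is connected.
The projection consists of two copies of $K_{n,n}$ with a common vertex, minus fewer than $n$ edges, so it is connected too.
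The remaining pattern is thus determinable.
However, in rank two the second block is a matrix of rank two.
Apply an invertible $2\times2$ matrix to its row vectors, fixing the vector of row $n$, and compensate on the columns.
No observed entry changes, so a generic rank two tensor has infinitely many completions.
\end{example}

Finally, the redundancy must grow at least linearly with the rank.

\begin{example}\label{ex:lower}
Start from the full pattern $[n]^m$ with $n\ge k$.
Add one index $v$ to $V_m$, adjacent to exactly $k$ pairwise disjoint fibers.
This pattern is $k$-determinable and $k$-linked in mode $m$.
If $k<r$, then $p_v\in\C^r$ is subject to only $k$ linear equations.
So the pattern is neither $r$-rigid nor uniquely completable in rank $r$.
In particular, the order of $q$ in $r$ in Theorem~\ref{thm:linked} cannot be improved.
\end{example}

\section{Conclusions}

Rank one determinability, required to survive the deletion of $O(r^2)$ slices, implies unique completion of generic tensors of CP rank $r$, for each fixed order and in all dimensions.
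Uniqueness of the rank one completion has no such consequence.
The condition is sufficient rather than necessary, and it concerns uniqueness only: we do not give an algorithm that computes the completion.

For $m\ge3$, the smallest redundancy that works in Theorem~\ref{thm:main} lies between $r$ and $O(r^2)$, and we have not determined its order.
The quadratic term comes from the passage through matrices.
There it is unavoidable: two large complete bipartite graphs joined by a matching of $r^2-1$ edges are $(r^2-1)$-connected and not $r$-rigid.
We also leave open whether the dependence on $m$ can be made polynomial.

\appendix

\section{A stationarity lemma}

The argument below adapts the stationarity principle of {\AA}dlandsvik \cite{Adl}, in the equivariant form used by Blomenhofer and Casarotti \cite{BC}.
Points are as in the proof of Theorem~\ref{thm:weak}.
For a point $g$ and a fiber $f$, write $g(f)=\prod_{w\in f}g_w$.

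\begin{lemma}\label{lem:stat}
Let $F$ be a nonempty set of at most $r$ fibers of mode $t$.
Suppose a subspace $U(B)\subseteq\C^F$ is attached to each finite set $B$ of points with generic coordinates, so that:
\begin{itemize}
\item[(a)] $\dim U(B)$ depends only on $|B|$;
\item[(b)] $U(B)\subseteq U(B')$ whenever $B\subseteq B'$;
\item[(c)] $U(g\circ B)=\diag\big((g(f))_{f\in F}\big)\,U(B)$ for each point $g$ with rational coordinates;
\item[(d)] when $|B|=r$, no coordinate vanishes identically on $U(B)$.
\end{itemize}
Then $U(B)=\C^F$ when $|B|=2r$.
\end{lemma}

\begin{proof}
For the $r+1$ sizes $r,\ldots,2r$, the dimensions are nondecreasing and lie between $1$ and $r$.
So they are equal for two consecutive sizes $j$ and $j+1$, with $r\le j<2r$.
By (b), if $|B|=j$, then $U(B)$ does not change when one point of $B$ is exchanged for a new generic point.
Any two generic sets of size $j$ can be connected by such exchanges, through a third set that is generic with respect to each of them.
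Hence $U(B)$ is one fixed space $U$ for all $B$ of size $j$.

By (c), the vector $(g(f)z_f)_{f\in F}$ belongs to $U$ for all $z\in U$ and all points $g$ with rational coordinates.
By density, the same holds for every vector $g$, including those with zero coordinates.
Take for $g$ the indicator vector of the indices of one fiber $f$.
Then $g(f)=1$ and $g(f')=0$ for the other fibers $f'$.
By (b) and (d), some $z\in U$ has $z_f\ne0$, so $U$ contains the coordinate vector of $f$.
Thus $U=\C^F$, and (b) gives the conclusion.
\end{proof}

\end{document}
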